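# Information bounds for generalized linear models with intrinsic autoregressive intercepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression models for disease mapping often give each region a random intercept with an intrinsic conditional autoregressive (ICAR) distribution. We ask how accurately the regression coefficients can then be estimated in Poisson and logistic models. We consider an $N\times N$ periodic lattice of $n=N^2$ regions, fixed and known variance parameters, and any centered design whose fixed effects are bounded. We determine the Fisher information up to an error that is negligible relative to the information in the latent Gaussian field.

A covariate of wavelength $R$ retains the fraction $\Phi(z)$ of the latent information with counts, and $2\Phi(z)-1$ with binary outcomes. Here $z=Q\log R/\sqrt{\log N}$, and $Q$ is an explicit function of the ICAR variance with a freezing transition. Thus counts lose half of the information about a rough covariate, while one bit per region loses asymptotically nothing if $\log R\gg\sqrt{\log n}$. For a fixed number of bounded, spatially spread covariates, marginal maximum likelihood attains the bound whenever the retained fraction stays away from zero. With binary outcomes and rough covariates, the optimal rate is $(\log n)^{1/4}/\sqrt n$. These results limit how far the inference theory of Sondhi, Cheng and Shojaie can be extended to ICAR intercepts.

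## 1 Introduction

Disease outcomes are commonly reported by region, and a central goal of their analysis is to measure associations with regional covariates. Because nearby regions share unmeasured risk factors, each region is given its own intercept. The standard distribution for these intercepts is the ICAR model (Besag and Kooperberg, 1995). Adding independent noise to it gives the Besag–York–Mollié (BYM) model (Besag et al., 1991).

Sondhi, Cheng and Shojaie (2024) replace the ICAR prior by a graph Laplacian penalty and combine it with penalties on a high-dimensional coefficient vector. For the resulting `glm-funk` estimator, they give a de-biasing procedure and a $\sqrt n$ normal limit whose variance has no term for estimating the intercepts. Their theory treats the intercepts as fixed, and takes the derivative of the mean function to be bounded above and away from zero. Their motivation and main simulations, however, use ICAR intercepts. On a growing planar lattice these intercepts have variance of order $\log n$, so the derivative condition fails for both Poisson and logistic regression. It is therefore unclear what accuracy any method can achieve in this model.

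We answer this question on the periodic square lattice, with fixed and known variance parameters. Our benchmark is the information available if the linear predictors were observed without error. The main result gives the fraction of this information that survives in the outcomes, simultaneously for all centered designs with bounded fixed effects. The fraction depends on the spatial scale of the covariates, and it changes at wavelengths of order $\exp(c\sqrt{\log n})$.

There are three consequences for inference.

1. With counts and a fixed number of bounded covariates drawn independently across regions, the efficient variance is exactly twice the benchmark. In a one-covariate example, the model-based `glm-funk` intervals are too short by a power of $n$, provided that the ridge weight is at most $n^{o(1)}$.
2. With binary outcomes and standardized covariates, no estimator attains the $\sqrt n$ rate uniformly. For a fixed number of bounded rough covariates, the optimal rate is $(\log n)^{1/4}/\sqrt n$.
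3. For a covariate whose wavelength is any positive power of $n$, binary outcomes are asymptotically as informative as the latent field.

Section 2 describes the model and related work. Section 3 states the information formula and the inference results. Section 4 applies them to specific designs and to `glm-funk`. All proofs are in the Supplementary Material.

## 2 GLMs with Intrinsic Autoregressive Intercepts

Let $G_n$ be the $N\times N$ square lattice with periodic boundary, and let $n=N^2$. Its Laplacian $L$ has eigenvalues in $[0,8]$. Given the intercepts $\alpha$, the outcomes $y_i$ are independent, with
$$
\mathbb E[y_i\mid\alpha]=\mu(\eta_i),\qquad \eta=o+\alpha+X\beta .
$$
Here $o$ is a known offset and $X$ is a fixed $n\times p$ design. The outcomes are either Poisson, with $\mu(a)=e^a$, or binary, with $\mu(a)=e^a/(1+e^a)$. The intercepts follow
$$
\alpha\sim N(0,\Gamma),\qquad \Gamma=\tau^2L^++\sigma^2I+\nu^2\mathbf 1\mathbf 1', \tag{1}
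$$
where $L^+$ is the pseudoinverse. The constants $\tau>0$ and $\sigma,\nu\ge0$ are fixed and known. The case $\sigma=\nu=0$ is the sum-to-zero ICAR model. Taking $\sigma>0$ gives the BYM model, and $\nu>0$ adds a random overall level. All probabilities integrate over $\alpha$.

### 2.1 Latent information and efficiency

Suppose that the columns of $X$ sum to zero. If $\eta$ were observed, the Fisher information for $\beta$ would be $X'\Omega X$, where
$$
\Omega=L(\tau^2I+\sigma^2L)^{-1}.
$$
We call this the *latent information*. We write $I_n(\beta)$ for the Fisher information in $y$.

To compare the two, set
$$
g=\frac{\tau^2}{2\pi},\qquad
Q=\begin{cases}2/\sqrt g+\sqrt g/2,&\tau^2\le8\pi,\\ 2,&\tau^2\ge8\pi,\end{cases}
\qquad f=\sqrt g\,Q>2 .
$$
With $\Phi$ the standard normal distribution function, let
$$
\Psi(t)=\begin{cases}\Phi(Qt)&\text{for Poisson outcomes},\\ 2\Phi(Qt)-1&\text{for binary outcomes}.\end{cases}
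$$
The *efficiency* at the Laplacian eigenvalue $\lambda$ is
$$
\rho_n(\lambda)=\Psi\!\left(\frac{\log(8/\lambda)}{2\sqrt{\log N}}\right),\qquad \rho_n(0)=1 .
$$
Our approximation to $I_n(\beta)$ is
$$
\mathcal I_n=X'\,\Omega\,\rho_n(L)\,X . \tag{2}
$$

The following heuristic explains (2). Near a typical region, the field has level $Z\sqrt{g\log N}$ with $Z$ standard normal. If $Z<0$, that region almost certainly has no cases. A surrounding square of side $R$ also contains local peaks of the field, and its total intensity is about
$$
\exp\{Z\sqrt{g\log N}+f\log R\}.
$$
The square therefore contains cases when $Z>-Q\log R/\sqrt{\log N}$. These cases reveal the field at longer wavelengths. For binary outcomes, the square must contain both zeros and ones, which gives a two-sided condition on $Z$.

### 2.2 Related work

For Gaussian outcomes, the effect of covariate smoothness on estimation is studied by Gilbert et al. (2023), Bolin and Wallin (2024), and Datta and Stein (2025). In our setting, that effect is described by $X'\Omega X$. The factor $\rho_n(L)$ is a further loss due to the discrete outcomes.

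Precise asymptotic variances for generalized linear mixed models are available when there are many independent groups (Jiang et al., 2022). Model (1) has no such groups. Breslow and Clayton (1993) approximate the information by that of a Gaussian working model. Our Lemma 1 uses the inequality of Brascamp and Lieb (1976) to place the observed information between two versions of this approximation. The slow rate for binary outcomes has a precedent in Park and Phillips (2000), who find an $n^{1/4}$ rate in binary choice models with observed integrated covariates. There too, only observations with a predictor near zero are informative.

The planar ICAR model is a discrete Gaussian free field; see Besag and Mondal (2005) for its continuum limit. The constant $f$ is the free energy of the random energy model (Derrida, 1981). Its validity for trees and for the free field, including the freezing transition, is known (Derrida and Spohn, 1988; Daviaud, 2006; Arguin and Zindy, 2015). We include a short proof of the version we need. Berestycki et al. (2023) show that the exponential of the continuum field determines the field, and Garban and Sepúlveda (2024) study reconstruction from values observed modulo a constant. To our knowledge, the regression information under (1) has not previously been determined for either type of outcome.

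## 3 Asymptotics and Inference

### 3.1 Asymptotics

The information formula needs one assumption.

**Assumption 1 (Bounded fixed effects).** The columns of $X$ sum to zero, and $\|o+X\beta\|_\infty\le A$ for a constant $A$.

This assumption does not restrict $p$ or the spatial pattern of the covariates.

**Theorem 1 (Fisher information).** *There is a sequence $\epsilon_n\to0$, depending only on $\tau,\sigma,\nu$ and $A$, such that under Assumption 1,*
$$
-\epsilon_nX'\Omega X\ \preceq\ I_n(\beta)-\mathcal I_n\ \preceq\ \epsilon_nX'\Omega X .
$$

For Poisson outcomes $\rho_n\ge1/2$, so the theorem gives the information to relative error $o(1)$ in every direction. For binary outcomes it does so in every direction whose efficiency stays away from zero. The matrix $\mathcal I_n$ does not depend on $\beta$ or $o$. The efficiency decreases in $\tau$ until $\tau^2=8\pi$, and is constant in $\tau$ thereafter.

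The proof compares the information with a quadratic problem that measures how cheaply the intercepts can absorb a covariate. In areas without informative outcomes, we construct a perturbation that absorbs its short wavelengths. We then show that the remaining wavelengths cannot be absorbed.

### 3.2 Inference

Let $\ell(\beta)$ be the marginal log-likelihood of $y$, and let $\hat\beta$ be a maximizer. To show that the information bound is attained, we add two conditions. Write $|i-j|$ for the sup-norm distance on the torus, and put $B(i,r)=\{j:|i-j|\le r\}$. The discrete gradient is $\nabla x(i)=(x_{i+(1,0)}-x_i,\ x_{i+(0,1)}-x_i)$.

**Assumption 2 (Design scaling).** Both $p$ and $\beta$ are fixed. The entries of $o$ and $X$ are uniformly bounded, the columns of $X$ sum to zero, and $X'X\succeq cnI$ for some $c>0$.

**Assumption 3 (Spatial spread).** For every $\theta<1$,
$$
\sup_{h\ne0}\ \max_i\ \frac{\sum_{j\in B(i,N^\theta)}\|\nabla(Xh)(j)\|^2}{\|\nabla(Xh)\|^2}\longrightarrow0 .
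$$

Assumption 3 excludes covariates whose variation is confined to a small part of the map.

**Theorem 2 (Asymptotic normality and efficiency).** *Suppose Assumptions 2 and 3 hold. For binary outcomes, suppose also that $\mathcal I_n\succeq cX'\Omega X$ for some $c>0$. Put $\beta_h=\beta+\mathcal I_n^{-1/2}h$. Then, for each fixed $h$,*
$$
\ell(\beta_h)-\ell(\beta)=h'S_n-\tfrac12\|h\|^2+o_p(1),\qquad S_n\longrightarrow_d N(0,I_p),
$$
*and*
$$
\mathcal I_n^{1/2}(\hat\beta-\beta)\longrightarrow_d N(0,I_p).
$$
*Moreover, every sequence of estimators $\tilde\beta$ satisfies*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{\|h\|\le M}\mathbb E_{\beta_h}\big\|\mathcal I_n^{1/2}(\tilde\beta-\beta_h)\big\|^2\ge p .
$$

In particular, Wald intervals with standard error $[\mathcal I_n^{-1}]_{jj}^{1/2}$ are asymptotically valid.

Theorem 2 leaves out binary outcomes with rough covariates, where the efficiency tends to zero. The next result gives the rate in that case. Its lower bounds allow any number of covariates.

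**Theorem 3 (Binary outcomes).** *Let the outcomes be binary and put $a_n=(\log n)^{1/4}/\sqrt n$. There is $c>0$, depending only on $\tau,\sigma,\nu,A$, for which the following hold for large $n$.*

*(i) Suppose column $j$ of $X$ has squared norm at most $An$. For any $o$ and $\beta$, every estimator of $\beta_j$ has error at least $ca_n$ with probability at least $1/4$ under one of $\beta$ and $\beta+2ca_ne_j$.*

*(ii) Suppose $1\le s\le p/4$ and $\|Xb\|^2\le An\|b\|^2$ for all $s$-sparse $b$. For every estimator $\tilde\beta$ there is an $s$-sparse $\beta$ under which $\|\tilde\beta-\beta\|^2\ge ca_n^2s\log(p/s)$ with probability at least $c$.*

*(iii) Under Assumption 2, if the smallest eigenvalue of $X'LX/n$ stays away from zero, then $\hat\beta-\beta=O_p(a_n)$.*

Thus ICAR intercepts inflate the usual squared-error lower bounds, $1/n$ and $s\log(p/s)/n$, by the factor $\sqrt{\log n}$.

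## 4 Consequences for Spatial Disease Models

### 4.1 Rough and smooth covariates

First let the rows of $X$ be bounded i.i.d. vectors with a nonsingular covariance $\Sigma$, drawn independently of $\alpha$ and then centered. Keep $p$ and $\beta$ fixed and $o$ bounded. Assumptions 2 and 3 hold with probability tending to one. For Poisson outcomes, all but $o(n)$ eigenvalues have efficiency $1/2+o(1)$. Since $\operatorname{tr}L=4n$, in the ICAR model $\mathcal I_n/n\to2\Sigma/\tau^2$ in probability. Hence
$$
\sqrt n(\hat\beta-\beta)\longrightarrow_d N\!\left(0,\tfrac{\tau^2}{2}\Sigma^{-1}\right).
$$
Observing $\eta$ would give the variance $\tau^2\Sigma^{-1}/4$.

Next take the single covariate $x_i=\cos(2\pi i_1/R)$, where $i_1$ is the first coordinate of region $i$ and $R\ge2$ divides $N$. This is an eigenvector of $L$ with eigenvalue $4\sin^2(\pi/R)$, and it satisfies the design conditions of Section 3. Theorem 1 gives the following limiting efficiencies.

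| Wavelength | Poisson | Binary |
|---|---|---|
| $\log R\ll\sqrt{\log N}$ | $1/2$ | $0$ |
| $\log R\sim t\sqrt{\log N}$ | $\Phi(Qt)$ | $2\Phi(Qt)-1$ |
| $\log R\gg\sqrt{\log N}$ | $1$ | $1$ |

### 4.2 De-biased intervals for counts

With one covariate $x$, the `glm-funk` estimator minimizes
$$
\sum_i\left\{e^{\alpha_i+x_i\beta}-y_i(\alpha_i+x_i\beta)\right\}+\tfrac12\gamma_n\alpha'(L+\delta I)\alpha+\lambda|\beta| .
$$
Let $\hat\mu_i$ be the fitted means. The model-based interval of Sondhi et al. (2024, Section 3.2) has half-width at most a normal quantile times $(\sum_i\hat\mu_ix_i^2)^{-1/2}$.

**Corollary 1.** *Let the outcomes be Poisson, let $o=0$, and let $x$ be centered with entries $\pm1$. Allow any tuning parameters, possibly data-dependent, with $\gamma_n\delta\le n^{o(1)}$. Then the interval has length at most $n^{-f/4+o_p(1)}$. Its coverage, averaged over $\beta\sim N(0,1)$, tends to zero.*

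For $\tau^2\le8\pi$, the exponent is $f/4=1/2+\tau^2/(16\pi)$. The interval shrinks with the number of cases, whereas the information grows no faster than the number of regions.

This example lies outside the assumptions of Sondhi et al.'s normality theorem, and shows that the theorem cannot be extended to it. The corollary does not concern their optional sandwich variance estimate.

## 5 Discussion

We have determined how much regression information Poisson and binary outcomes retain under ICAR and BYM intercepts on a periodic lattice. The loss is governed by the distance from a typical region to the nearest informative outcomes. Covariates that vary more slowly than this distance lose nothing to first order.

Several restrictions remain. The lower bounds continue to apply when the variance parameters are unknown, but we prove attainability only when they are known and $p$ is fixed. We keep $\tau$ fixed, so the rescaling with $n$ used by BYM2 (Riebler et al., 2016) is not covered. The limits are taken on the scale $\sqrt{\log n}$, and we do not claim that they are numerically accurate for small maps. Lemma 1 holds on any connected map at any sample size, and could be a starting point for irregular lattices. The exact constant in Theorem 3(iii) is also left open.

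---

# SUPPLEMENTARY MATERIAL

## A Technical proofs

We first bound the observed information by two quadratic problems. We then establish the required properties of the intercept field, and use them to prove the results in order.

Write $\|x\|_\Omega^2=x'\Omega x$, $W=\operatorname{diag}\{\mu'(\eta_i)\}$ and $T=(\tau^2I+\sigma^2L)^{-1}$. Functions of $L$ act componentwise on vector fields and commute with $\nabla$. Thus $L=\nabla'\nabla$ and $\Omega=\nabla'T\nabla$, and the seminorms $\|x\|_\Omega$ and $\|\nabla x\|$ are equivalent. Put
$$
\kappa=\sqrt{\log N},\qquad Z_i=\frac{\alpha_i}{\sqrt g\,\kappa}.
$$
Let $\mathcal V(t)=[-Qt,\infty)$ for Poisson outcomes and $\mathcal V(t)=[-Qt,Qt]$ for binary outcomes, with $\mathcal V(\infty)=\mathbb R$. The standard normal probability of $\mathcal V(t)$ is $\Psi(t)$. Constants $c,C$ do not depend on $n$.

### Bounds on the observed information

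For $x\perp\mathbf 1$, let $J(x)$ be minus the second derivative at $b=0$ of the marginal log-likelihood when $\eta$ is replaced by $\eta+bx$.

**Lemma 1.** *We have $\mathbb EJ(Xh)=h'I_n(\beta)h$. For every $x\perp\mathbf 1$,*
$$
\mathbb E\Big[\min_{u\in\mathbb R^n}\big\{\|x-u\|_\Omega^2+u'Wu\big\}\,\Big|\,y\Big]\ \le\ J(x)\ \le\ \min_{u\perp\mathbf 1}\big\{\|x-u\|_\Omega^2+u'\,\mathbb E[W\mid y]\,u\big\}.
$$
*In particular, $0\le J(x)\le\|x\|_\Omega^2$.*

*Proof.* Let $\mathcal H$ be the range of $\Gamma$, which contains $\mathbf 1^\perp$. The matrix $\Gamma^+-\Omega$ is a nonnegative multiple of $\mathbf 1\mathbf 1'$. Move the shift $bx$ into the Gaussian density and differentiate. The score is $\mathbb E[x'\Omega\alpha\mid y]$, and
$$
J(x)=x'\Omega x-\operatorname{Var}(x'\Omega\alpha\mid y).
$$
Since $\operatorname{Var}(x'\Omega\alpha)=x'\Omega x$, the first claim follows from the law of total variance.

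The negative log-posterior of $\alpha$ on $\mathcal H$ has positive definite Hessian $H=(\Gamma^++W)|_{\mathcal H}$. The Cramér–Rao inequality for location and the Brascamp–Lieb inequality give, respectively,
$$
\mathbb E[H\mid y]^{-1}\ \preceq\ \operatorname{Cov}(\alpha\mid y)\ \preceq\ \mathbb E[H^{-1}\mid y].
$$
The Gaussian tails justify the integrations by parts. For any $D\succeq0$, completing the square gives
$$
x'\Omega x-x'\Omega\,\{(\Gamma^++D)|_{\mathcal H}\}^{-1}\Omega x=\min_{u\in\mathcal H}\{(x-u)'\Gamma^+(x-u)+u'Du\}.
$$
For the upper bound, restrict this minimum to $\mathbf 1^\perp$. For the lower bound, use $\Gamma^+\succeq\Omega$ and enlarge the domain to $\mathbb R^n$. ∎

### Properties of the intercept field

The next two lemmas are versions of known facts about logarithmically correlated fields.

**Lemma 2.** *Uniformly in $i,j$ and $N$, $\ \Gamma_{ij}=g\log\{N/(1+|i-j|)\}+O(1)$.*

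*Proof.* Put $z=i-j$ and $M=N/(1+|z|)$. The nonzero eigenvalues, indexed by integer vectors $k\in(-N/2,N/2]^2\setminus\{0\}$, satisfy $(n\lambda_k)^{-1}=(4\pi^2\|k\|^2)^{-1}+O(1/n)$. Hence
$$
L^+_{ij}=\frac1{4\pi^2}\sum_{k\ne0}\frac{\cos(2\pi k\cdot z/N)}{\|k\|^2}+O(1).
$$
The terms with $\|k\|\le M$ contribute $(2\pi)^{-1}\log M+O(1)$. If $z=0$, there are no other terms.

Otherwise, suppose $|z_1|=|z|$ and sum the remaining terms by parts in $k_1$. Partial sums of the cosine are $O(M)$. For fixed $k_2$, the function $\|k\|^{-2}1\{\|k\|>M\}$ has supremum and total variation $O(1/(M^2+k_2^2))$. Summing over $k_2$ gives $O(1)$. ∎

It follows that $Z_i\to_dN(0,1)$ and
$$
\operatorname{Var}(\alpha_i-\alpha_j)=2g\log(1+|i-j|)+O(1). \tag{A.1}
$$
By Gebelein's inequality, the correlation between functions of two jointly Gaussian variables is at most the absolute correlation of the variables. Hence, for functions $F_1,F_2$ with values in $[0,1]$,
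$$
|\operatorname{Cov}(F_1(Z_i),F_2(Z_j))|\le1-\theta+o(1)\qquad\text{if }|i-j|\ge N^\theta. \tag{A.2}
$$

**Lemma 3.** *For a square $S$ of side $r\le N$, $\ \mathbb E\log\sum_{j\in S}e^{\alpha_j}=(f+o(1))\log r$ as $r\to\infty$, uniformly in $N$.*

*Proof.* We use two published facts.

* For $M^{2+o(1)}$ independent $N(0,g\log M)$ variables $\xi_a$, we have $\mathbb E\log\sum_ae^{\xi_a}=(f+o(1))\log M$ as $M\to\infty$ (Derrida, 1981; Bovier, 2006, Chapter 9).
* If centered Gaussian vectors satisfy $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2+C$ for all $i,j$, then $\mathbb E\log\sum e^{U_i}\le\mathbb E\log\sum e^{V_i}+C/4$. This follows from the interpolation formula in Chatterjee (2005).

The upper bound follows from (A.1) by comparison with $r^2$ independent $N(0,g\log r)$ variables.

For the lower bound, fix a large even $M$ and put $d=\lfloor\log r/\log M\rfloor-1$. Measured from a corner of $S$, keep only the points
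$$
\sum_{l=1}^da_lM^l,\qquad a_l\in\{0,\dots,M/2-1\}^2 .
$$
Two such points whose highest differing digit is $l$ are at distance at least $M^l/2$. By (A.1), their increment has variance at least $2gl\log M-C$.

Compare with the tree field $U=\sum_{l=1}^d\xi_{(a_l,\dots,a_d)}$, built from independent $N(0,g\log M)$ variables. Its corresponding increment has variance $2gl\log M$. For positive $Y_a$, Jensen's inequality gives
$$
\log\sum_ae^{\xi_a}Y_a\ \ge\ \log\sum_ae^{\xi_a}+\frac{\sum_ae^{\xi_a}\log Y_a}{\sum_ae^{\xi_a}} .
$$
Apply this at each level, with $Y_a$ the sums over the independent subtrees. We obtain $\mathbb E\log\sum e^U\ge d\,\mathbb E\log\sum_{a\le M^2/4}e^{\xi_a}$. Let $r\to\infty$ and then $M\to\infty$. ∎

**Lemma 4.** *Fix $t>0$, and let $\log r$ and $\log R$ both equal $(t+o(1))\kappa$. For any deterministic family of $e^{o(\kappa)}$ squares $S\subset B(i,R)$ of side $r$,*
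$$
\max_{S,\pm}\left|\frac{1}{\sqrt g\,\kappa}\log\sum_{j\in S}e^{\pm\alpha_j}-(Qt\pm Z_i)\right|\longrightarrow_p0 .
$$

*Proof.* By Lemma 3 and symmetry, $\log\sum_{j\in S}e^{\pm(\alpha_j-\alpha_i)}$ has mean $(ft+o(1))\kappa$. It is 1-Lipschitz in the sup-norm of Gaussian variables whose variances are $O(\kappa)$, by (A.1). Gaussian concentration bounds the probability of a deviation $\zeta\kappa$ by $2e^{-c\zeta^2\kappa}$. A union bound finishes the proof. ∎

### Proof of Theorem 1

Take $x\perp\mathbf 1$ with $\|x\|_\Omega=1$. We must show that $\mathbb EJ(x)=x'\Omega\rho_n(L)x+o(1)$. All error terms below are uniform in $x$ and in the fixed effects allowed by Assumption 1.

**Step 1: decomposition into scales.** Fix $\epsilon>0$. Put $t_k=k\epsilon$ for $0\le k\le K$, where $K\ge1$ satisfies $\Psi(t_K)\ge1-\epsilon$, and put $t_{K+1}=\infty$. Constants may now depend on $\epsilon$. Let
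$$
w_k=\lceil e^{t_k\kappa}\rceil,\qquad m=\lceil\exp(\kappa^{3/4})\rceil .
$$
Define $P_0=1$, $P_k(\lambda)=(1-\lambda/8)^{w_k^2}$ for $1\le k\le K$, and $P_{K+1}=0$. The polynomials $\phi_k=P_k-P_{k+1}$ are nonnegative on $[0,8]$ and sum to one. Put $x_k=\phi_k(L)x$. The bounds $\phi_k^2\le w_{k+1}^2\lambda$ and $\lambda\phi_k^2\le C/w_k^2$ give
$$
\|x_k\|\le Cw_{k+1}\quad(k<K),\qquad \|Lx_k\|\le C/w_k,\qquad\|\nabla x_k\|\le C. \tag{A.3}
$$
Define
$$
b_{kl}(i)=\nabla x_k(i)\cdot(T\nabla x_l)(i),\qquad \omega_{kl}=\sum_ib_{kl}(i)=x'\Omega\,\phi_k(L)\phi_l(L)\,x\ge0 .
$$

Write $\lambda=8e^{-2t\kappa}$, so that $\rho_n(\lambda)=\Psi(t)$. Then $\phi_k(\lambda)=o(1)$ uniformly over $t\notin[t_k-\epsilon,t_{k+1}+\epsilon]$. Since $\Psi$ is $Q$-Lipschitz, both
$$
\sum_{k,l}\Psi(t_k)\,\omega_{kl}\qquad\text{and}\qquad\sum_{k,l}\Psi(t_{k+1})\,\omega_{kl} \tag{A.4}
$$
are within $2Q\epsilon+o(1)$ of $x'\Omega\rho_n(L)x$.

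We will also use a commutator bound. If $\psi$ denotes multiplication by a $(1/m)$-Lipschitz function on the lattice, then $\|L\psi-\psi L\|\le4/m$. Therefore
$$
\|T^{-1}\psi-\psi T^{-1}\|+\|T\psi-\psi T\|\le C/m. \tag{A.5}
$$

**Step 2: upper bound.** Call a square *silent* if $y$ is zero on it (Poisson case) or constant on it (binary case). For both types of outcome, with $M_S=\sum_{j\in S}e^{\eta_j}$,
$$
e^{-M_S}\le \mathbb P(y=0\text{ on }S\mid\alpha)\le(1+M_S)^{-1}. \tag{A.6}
$$
For binary outcomes, the same holds for the event that $y=1$ on $S$, with $-\eta$ in place of $\eta$.

Let $d_i$ be the least $r$ for which $B(i,r)$ is not silent, with $d_i=\infty$ if there is none. For $k<K$, put
$$
R_k=mw_{k+1},\qquad\chi_k(i)=\min\{1,(d_i-R_k)_+/R_k\},
$$
and put $\chi_K=0$. For $k<K$, the function $\chi_k$ depends only on $y$ and is $(1/R_k)$-Lipschitz. Apply Lemma 4 and (A.6) to $B(i,R_k)$ and $B(i,2R_k)$. Uniformly in $i$, this gives
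$$
\mathbb P\big(1-\chi_k(i)=1\{Z_i\in\mathcal V(t_{k+1})\}\big)\longrightarrow1. \tag{A.7}
$$

We next show that
$$
\mathbb E\big[W_{ii}\,1\{\chi_k(i)>0\}\big]\le C/R_k^2. \tag{A.8}
$$
The event implies that $B(i,R_k)$ is silent. We have $W_{ii}\le e^{\eta_i}$, and for binary outcomes also $W_{ii}\le e^{-\eta_i}$. By (A.6), symmetry and Assumption 1, the expectation is at most $2e^{2A}q$, where
$$
q=\mathbb E\frac{e^{\alpha_i}}{\sum_{j\in B(i,R_k)}e^{\alpha_j}} .
$$
By stationarity, $q$ does not depend on $i$. Sum the ratio over all $i$ in a square $S$ of side $R_k$. Each $B(i,R_k)$ contains $S$, so the sum is at most one. Thus $R_k^2q\le1$, which proves (A.8).

Let $a=\{1-\Psi(t_K)\}/2>0$. Let $\mathcal G$ be the event that $\sum_i\chi_k(i)\ge an$ for all $k<K$. By (A.7) and (A.2), with $\theta$ arbitrarily close to one, $\mathbb P(\mathcal G)\to1$. On $\mathcal G$ define, with pointwise products,
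$$
u=\sum_{k<K}\chi_k\,(x_k-c_k\mathbf 1),\qquad c_k=\frac{\sum_i\chi_k(i)x_k(i)}{\sum_i\chi_k(i)} .
$$
Off $\mathcal G$, put $u=0$. Then $u$ is a function of $y$ and sums to zero.

On $\mathcal G$ we have $c_k^2\le\|x_k\|^2/(an)$. Hence (A.3) and (A.8) give
$$
\mathbb E[u'Wu]\le C\sum_{k<K}\|x_k\|^2/R_k^2\le C/m^2 .
$$
Also on $\mathcal G$, the product rule and (A.3) show that $\nabla(x-u)$ is within $C/m$, in norm, of $\sum_{k\le K}(1-\chi_k)\nabla x_k$. By (A.5),
$$
\|x-u\|_\Omega^2=\sum_{k,l}\sum_i(1-\chi_k(i))(1-\chi_l(i))\,b_{kl}(i)+O(1/m).
$$
Now define
$$
\tilde J=\sum_{k,l}\sum_i1\{Z_i\in\mathcal V(t_{k+1})\cap\mathcal V(t_{l+1})\}\,b_{kl}(i).
$$
Since $\sum_i|b_{kl}(i)|\le C$, Lemma 1 and (A.7) give the first statement below. Stationarity and $\omega_{kl}\ge0$ give the second:
$$
\mathbb E(J(x)-\tilde J)_+\to0,\qquad \mathbb E\tilde J\le\sum_{k,l}\Psi(t_{k+1})\,\omega_{kl}+o(1). \tag{A.9}
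$$

**Step 3: sites where the field is pinned.** For the lower bound, let $u$ now be the minimizer on the left of Lemma 1. Comparison with $u=0$ gives $\|\nabla u\|^2+u'Wu\le C$. Note also that $W_{jj}\ge e^{-A}\mu'(\alpha_j)$.

For $k\ge1$, put $r_k=\lceil w_k/m\rceil$. Call a site $i$ *$k$-good* if
$$
\sum_{j\in B(i,r_k)}\mu'(\alpha_j)\ge1/m .
$$
For Poisson outcomes, call $i$ *$0$-good* if $e^{\alpha_i}\ge m$. For binary outcomes, no site is $0$-good. We claim that
$$
\sum_{i\ k\text{-good}}u_i^2\le Cw_k^2/m. \tag{A.10}
$$
For $k=0$, this follows from $u'Wu\le C$.

For $k\ge1$, recall that the effective resistance between any two points within a square of side $r\ge2$ is $O(\log r)$ (Lyons and Peres, 2016, Chapter 2). Thus $(u_i-u_j)^2\le C\kappa\,\mathcal E_i$ for $j\in B(i,r_k)$, where $\mathcal E_i$ is the sum of squared differences of $u$ over the edges of that square. Averaging over $j$ with weights $W_{jj}$ gives, at a good site,
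$$
u_i^2\le C\kappa\,\mathcal E_i+Cm\sum_{j\in B(i,r_k)}W_{jj}u_j^2 .
$$
Each site or edge lies in $O(r_k^2)$ of these squares. Summing gives the bound $Cmr_k^2$, which proves (A.10).

Put $v_k=\max(w_k,m)$. Let $D_k(i)$ be the distance from $i$ to the sites that are not $k$-good, and define
$$
\psi_k(i)=\min\{1,(D_k(i)-1)_+/v_k\}.
$$
These functions depend only on $\alpha$ and are jointly stationary. Each $\psi_k$ is $(1/v_k)$-Lipschitz, and vanishes at the sites that are not $k$-good and at their neighbors. We claim that
$$
\mathbb E\psi_k(0)\ge\Psi(t_k)-o(1). \tag{A.11}
$$
It suffices to bound from below the probability that every site of $B(0,v_k+1)$ is $k$-good.

For $k=0$ there is nothing to prove in the binary case. In the Poisson case, (A.1) gives $\max_{j\in B(0,m+1)}|\alpha_j-\alpha_0|=O_p(\log m)=o_p(\kappa)$. The probability therefore tends to $1/2$.

For $k\ge1$, take the $O(m^2)$ cells of a grid of side $r_k$ that lie in $B(0,3w_k)$. For each $i\in B(0,v_k+1)$, the square $B(i,r_k)$ contains a cell. We apply Lemma 4 to these cells. On the event $Z_0\in\mathcal V(t_k)$, apart from a set of probability $o(1)$, every cell has $\sum e^{\alpha_j}\ge1$. This settles the Poisson case.

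In the binary case, every cell also has $\sum e^{-\alpha_j}\ge1$, and $\mu'(z)\ge e^{-|z|}/4$. If $\alpha$ has constant sign on a cell, that cell has $\sum\mu'(\alpha_j)\ge1/4$. Otherwise $\alpha$ changes sign across an edge of the cell. The largest edge difference in $B(0,3w_k)$ is $O_p(\sqrt\kappa)=o_p(\log m)$. So, with probability tending to one, the endpoints of all such edges have $\mu'(\alpha_j)\ge1/m$. This proves (A.11).

**Step 4: lower bound.** Define the vector field $F=\sum_k\psi_k\,T\nabla x_k$. Since $T$ is positive definite,
$$
\|x-u\|_\Omega^2\ \ge\ 2\langle\nabla x,F\rangle-\langle F,T^{-1}F\rangle-2\langle\nabla u,F\rangle .
$$
The divergence $\nabla'(\psi_kT\nabla x_k)$ vanishes outside the $k$-good sites. By the product rule and (A.3), its norm is at most $C(\|Lx_k\|+1/v_k)\le C/w_k$. Summation by parts and (A.10) therefore give $|\langle\nabla u,F\rangle|\le C/\sqrt m$.

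By stationarity and (A.5),
$$
\mathbb E\langle\nabla x,F\rangle=\sum_{k,l}\mathbb E[\psi_k(0)]\,\omega_{kl},\qquad
\mathbb E\langle F,T^{-1}F\rangle=\sum_{k,l}\mathbb E[\psi_k(0)\psi_l(0)]\,\omega_{kl}+o(1).
$$
Since $\psi_l\le1$ and $\omega_{kl}\ge0$, Lemma 1 and (A.11) yield
$$
\mathbb EJ(x)\ge\sum_{k,l}\Psi(t_k)\,\omega_{kl}-o(1). \tag{A.12}
$$
Together, (A.4), (A.9) and (A.12) show that $|\mathbb EJ(x)-x'\Omega\rho_n(L)x|\le2Q\epsilon+o(1)$. As $\epsilon$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 2

We first show that the observed information concentrates. Take any sequence $x$ in the column space of $X$ with $\|x\|_\Omega=1$, and any uniformly bounded fixed effects. By (A.4), (A.9) and (A.12),
$$
\mathbb E|J(x)-\tilde J|=2\mathbb E(J(x)-\tilde J)_++\mathbb E(\tilde J-J(x))\le4Q\epsilon+o(1).
$$
Each $\phi_k(L)$ is a contraction and a polynomial in $L$ of degree at most $w_K^2=N^{o(1)}$. So the norm of $\nabla x_k$ on $B(i,N^\theta)$ is at most the norm of $\nabla x$ on $B(i,N^\theta+w_K^2)$. Assumption 3 and the Cauchy–Schwarz inequality then give
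$$
\max_i\sum_{j\in B(i,N^\theta)}|b_{kl}(j)|\to0 .
$$
By (A.2), $\limsup\operatorname{Var}\tilde J\le C(1-\theta)$. Letting $\theta\to1$ and then $\epsilon\to0$, we obtain
$$
\mathbb E\,|J(x)-x'\Omega\rho_n(L)x|\to0. \tag{A.13}
$$

Now fix $h$ and put $x=X\mathcal I_n^{-1/2}h$. The spectral gap of $L$ is at least $16/n$, so Assumption 2 gives $X'\Omega X\succeq cI$. We also have $\mathcal I_n\succeq cX'\Omega X$, which is automatic for Poisson outcomes. Hence $\|x\|_\infty$ and $\|x\|_\Omega$ are bounded, and $x'\Omega\rho_n(L)x=\|h\|^2$.

Let $S_n$ be $\mathcal I_n^{-1/2}$ times the score at $\beta$, and let $J_t$ be $J(x)$ evaluated at $\beta_{th}$. Taylor's formula gives
$$
\ell(\beta_h)-\ell(\beta)=h'S_n-\int_0^1(1-t)J_t\,dt .
$$
By (A.13), $J_t\to\|h\|^2$ in probability under $\beta_{th}$. The $\chi^2$ divergence between the laws of $y$ under $\beta$ and $\beta_{th}$, in either order, is at most that between the laws of $\eta$. The latter is $\exp(t^2\|x\|_\Omega^2)-1=O(1)$. Thus the convergence also holds under $\beta$. Since $J_t$ is bounded, the stated expansion follows.

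The sequence $S_n$ has mean zero and bounded variance. The likelihood ratios have mean one and are bounded in $L^2$. Any subsequential limit $S$ therefore satisfies $\mathbb Ee^{h'S}=e^{\|h\|^2/2}$ for all $h$, so $S_n\to_dN(0,I_p)$.

By Lemma 1, $\ell$ is concave. For concave random functions, a pointwise expansion of this form implies that the maximizer is $S_n+o_p(1)$ (Hjort and Pollard, 1993). This gives the limit of $\hat\beta$. The last assertion is the Hájek–Le Cam minimax bound for locally asymptotically normal experiments (van der Vaart, 1998, Chapters 7–9). ∎

### Proof of Theorem 3

For the logistic mean, $\int\mu'=1$. Hence, for every real $b$,
$$
\mathbb E\mu'(\alpha_i+b)\le(2\pi\Gamma_{ii})^{-1/2}\le C/\sqrt{\log n}. \tag{A.14}
$$
Revealing $\alpha$ can only increase the Kullback–Leibler divergence. Taylor's formula with integral remainder and (A.14) therefore give
$$
\mathrm{KL}(P_\beta,P_{\bar\beta})\le C\|X(\beta-\bar\beta)\|^2/\sqrt{\log n}. \tag{A.15}
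$$

Part (i) follows from (A.15) and Pinsker's inequality.

For part (ii), there is a set of binary vectors with $s$ ones, pairwise Hamming distances at least $s/2$, and log-cardinality at least $cs\log(p/s)$ (Massart, 2007, Lemma 4.10). Multiply these vectors by a small constant times $a_n\sqrt{\log(p/s)}$. By (A.15), their divergences from $P_0$ are at most $1/16$ of the log-cardinality. Fano's method, in the form of Tsybakov (2009, Theorem 2.5), gives the claim.

For part (iii), write $X_i$ for row $i$ of $X$, viewed as a column vector. For an edge $e=(i,j)$, let $E_e=\{|\alpha_i|\le1,\ |\alpha_j-\alpha_i|\le1\}$, and put
$$
G=\sum_e1_{E_e}(X_i-X_j)(X_i-X_j)' .
$$
On $E_e$, both $W_{ii}$ and $W_{jj}$ are bounded below. Thus, for all $u$,
$$
\{(x_i-u_i)-(x_j-u_j)\}^2+W_{ii}u_i^2+W_{jj}u_j^2\ge c(x_i-x_j)^2 .
$$
Summing over edges and using Lemma 1 gives
$$
J(Xh)\ge c\,h'\,\mathbb E[G\mid y]\,h, \tag{A.16}
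$$
uniformly over coefficients in a bounded set.

We next show that $G$ concentrates. By Lemma 2, the covariance between any $Z_i$ and any edge difference is $O(1/\kappa)$. Edge differences have variances between $\tau^2/4$ and a constant. Hence $q_n=\mathbb P(E_e)\asymp1/\kappa$, and $q_n$ is the same for all edges.

The covariance matrix of the edge differences has norm at most $\tau^2+8\sigma^2$, so its rows have bounded Euclidean norm. For each $e$, therefore, all but $O(n/\log^2n)$ edges $e'$ satisfy two conditions: they are at distance at least $N/\log n$ from $e$, and the two differences have absolute covariance at most $1/\log n$.

For such pairs of edges, the cross-covariances of the two vectors $(Z_i,\alpha_j-\alpha_i)$ tend to zero uniformly. Their joint density is then $1+o(1)$ times the product density on bounded sets, so $\mathbb P(E_e\cap E_{e'})=(1+o(1))q_n^2$. Each entry of $G$ thus has variance
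$$
o(n^2q_n^2)+O(n^2q_n/\log^2n)=o(n^2q_n^2).
$$
Since $\mathbb EG=q_nX'LX$, the event $\mathcal G'=\{G\succeq ca_n^{-2}I\}$ has probability tending to one.

Let $\bar S_n$ be $a_n$ times the score at $\beta$, and put
$$
\Delta(h)=h'\bar S_n-\ell(\beta+a_nh)+\ell(\beta).
$$
Lemma 1 with $u=x$, together with (A.14), shows that $\bar S_n=O_p(1)$. The function $\Delta$ is convex and nonnegative, and $\mathbb E\Delta(h)\le C\|h\|^2$ by (A.15).

Under $\beta+ta_nh$, the posterior probability of $\mathcal G'$ at that parameter tends to one. By (A.15) the divergences are bounded, which implies contiguity, so the same convergence holds under $\beta$. Taylor's formula and (A.16) now give $\Delta(h)\ge c\|h\|^2-o_p(1)$ for each $h$.

A nonnegative convex function that is pointwise $O_p(1)$ has an $O_p(1)$ Lipschitz constant on compact sets. The last bound is therefore uniform on each sphere $\|h\|=M$. For large $M$, with probability arbitrarily close to one, $\ell(\beta+a_nh)<\ell(\beta)$ on the whole sphere. Concavity then gives $\|\hat\beta-\beta\|\le Ma_n$. ∎

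### Proof of Corollary 1

Sum the optimality conditions for the fitted intercepts. Since $L\mathbf 1=0$ and $x$ is centered,
$$
\sum_i(y_i-\hat\mu_i)=\gamma_n\delta\sum_i\log\hat\mu_i\le\gamma_n\delta\sum_i\hat\mu_i .
$$
Thus $\sum_i\hat\mu_ix_i^2\ge\sum_iy_i/(1+\gamma_n\delta)$.

Lemma 3 with $r=N$ and Gaussian concentration give $\sum_ie^{\alpha_i}=N^{f+o_p(1)}$. For each fixed $\beta$, it follows that $\sum_iy_i=n^{f/2+o_p(1)}$. This proves the bound on the length, which is $o_p(n^{-1/2})$ because $f>2$.

Now draw $\beta\sim N(0,1)$. Given $(\eta,y)$, its distribution is normal with variance $(1+x'\Omega x)^{-1}\ge c/n$. The conditional coverage of an interval of length $\Lambda$ computed from $y$ is therefore at most $\min(1,C\sqrt n\,\Lambda)$. Taking expectations and using dominated convergence completes the proof. ∎
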